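# Sharp Trade-offs Between Tracking and Goal-Obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent moving toward a goal supplies evidence about that goal to anyone watching. Wang, Guralnik and Dixon modeled the observer as a Rao–Blackwellized particle filter (RBPF) and proved a one-step probabilistic control barrier function (PCBF) inequality for its belief. The barrier loss allowed by their inequality grows with the size of the particle cloud, and the inequality does not account for the tracking envelope.

This article keeps their setting, in which a fully actuated agent knows the filter state. A PCBF inequality is proved whose loss does not depend on the cloud diameter. Its controller respects the envelope at the sampling times, at a price set by the filter mass lying near the envelope. The result holds for the original barrier and for the exact Kullback–Leibler (KL) leakage. For the likelihood analyzed by those authors, at least 24 particles, and sufficiently fine intent resolution, the loss is optimal in the worst case up to an absolute additive constant. A second theorem covers a whole horizon with a single failure probability, and caps the cost of truncating the particle set however often resampling occurs. Its noise, disturbance and envelope-distance term is optimal up to an additive logarithm, as shown by an example with noise-free propagation and a stationary reference.

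## 1 Introduction

Motion that is efficient for reaching a goal tends to reveal the goal [3]. Concealment can be posed as control of the observer's belief, as has been done for Bayesian smoothers [4] and for particle approximations in data sharing [5]. Barrier functions express such a requirement as a constraint. For discrete-time stochastic systems, their guarantees come from one-step chance constraints [6] or from supermartingales [7].

The closest prior work is that of Wang, Guralnik and Dixon [1], which builds on their intent filter [2]. Their main result [1, Theorem 2] provides an input under which one filter update lowers an information barrier by at most $\Delta_b+\Delta_r$ with high probability. The input steers toward the Chebyshev center of the particle cloud. The resulting $\Delta_b$ is infinite if the cloud is unrestricted, and grows quadratically with the workspace radius if the cloud is confined to the workspace. The tracking envelope is treated separately, and infeasibility results are left open.

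The present paper asks how much of this loss is unavoidable.

**Contributions.** First, the composite bound is replaced by one free of the cloud diameter (Theorem 1). Apart from an explicit term for reinitialized particles, the loss is at most

$$p\left[\tfrac12\big(Q^{-1}(\delta_1)+d_*+s\big)^2+\log\frac{\Gamma}{\kappa}+7\right],\qquad \Gamma\triangleq\min\{2\sqrt{N_0},\,(4N)^{1/3}\}.\tag{1}$$

Here $p=3$ for the barrier of [1] and $p=1$ for the KL leakage. The function $Q$ is the Gaussian tail, $\delta_1\le\frac12$ is the failure probability of the Bayesian step, $N$ is the number of particles, and $N_0$ is the resampling threshold. In units of observation noise, $d_*$ bounds the disturbance per step, and $\kappa>0$ is the filter mass within distance $s$ of the points at which the agent may aim.

Second, a guarantee holding simultaneously over $T$ updates is proved (Theorem 2). Disturbances and distances to the envelope enter through a sum of squares. All truncations of the particle set together cost at most $p\log(2N)$, and reinitialization costs $O(\log T)$ for a fixed initial state.

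Third, converses are proved for fine intent resolution. For the likelihood of [1, Section 4] and $N\ge24$, there are states at which no admissible input achieves (1) with $7$ replaced by $-5$, the mass $\kappa$ being prescribed up to a factor of two (Theorem 3). For noise-free propagation and a stationary reference, the sum-of-squares term is unavoidable as well (Theorem 4).

The controller imitates a well-chosen hypothesis of the observer. It rests on the classical fact that a posterior is a martingale under the observer's own predictive law, which is central to repeated games with incomplete information [8]. The Gaussian accounting in Section 4.5 is that of Gaussian differential privacy [9] and its adaptive composition [10, 11]. Lemma 2 improves on Markov's inequality in the way known for a single Gaussian reference measure [12, 13]. Here the reference is an arbitrary Gaussian mixture, one of whose components may be selected.

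## 2 Background

### 2.1 Intent Inference

**Intent model.** An intent $\theta=(x(\theta),r(\theta),t(\theta))$ lists a goal center, a goal radius and an arrival time. It belongs to
$$\Theta=R\mathbb B\times[r_{\min},r_{\max}]\times[T_{\min},T_{\max}],$$
where $\mathbb B$ is the unit ball of $\mathbb R^n$ and $n\in\{2,3\}$. The true intent is $\theta^*$. The prior $\pi$ is a product of uniform distributions.

**Bayesian update step.** The filter holds intents $\theta_1,\dots,\theta_N$ with weights $\omega_j$. The symbol $\omega$ also denotes the probability measure with mass $\omega_j$ at $\theta_j$, and $\mu(g)\triangleq\int g\,d\mu$ for any measure $\mu$. Positions are observed with Gaussian noise of covariance $\boldsymbol\Delta\succ0$. An observation $y$ produces the normalized weights

$$\omega_j^\sharp\propto\omega_j\exp\!\big(-\tfrac12(y-c_j)^\top\mathbf C_j^{-1}(y-c_j)\big),\qquad \mathbf C_j\succeq\boldsymbol\Delta.\tag{2}$$

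The case $\mathbf C_j=\boldsymbol\Delta$ will be called *matched*. It is the likelihood used to prove [1, Theorem 2].

The filter as described in [1, Section 2.1] evaluates its likelihood at the Kalman-corrected estimate. That version also has the form (2). If $c_j$ is the predicted position and $\mathbf P_j^-$ its covariance, the corrected residual is $\boldsymbol\Delta(\mathbf P_j^-+\boldsymbol\Delta)^{-1}(y-c_j)$. Hence $\mathbf C_j=\boldsymbol\Delta+2\mathbf P_j^-+\mathbf P_j^-\boldsymbol\Delta^{-1}\mathbf P_j^-$.

**Resampling step.** Let $m\triangleq\lfloor1/\sum_j(\omega_j^\sharp)^2\rfloor$ and $1\le N_0\le N$. Resampling occurs when $m\le N_0$. The $m$ heaviest particles, of total weight $\omega_{\rm eff}$, are then retained, and each receives $\lfloor N\omega_j^\sharp/\omega_{\rm eff}\rfloor$ copies. The remaining $N'$ slots receive fresh intents drawn from $\pi$, and all weights are reset to $1/N$. At an update without resampling, put $\omega_{\rm eff}=1$ and $N'=0$.

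**Leakage and barriers.** Let $q_\theta$ be the density representing $\theta$ in [1]. In the coordinates $(x,\log r,\log t)$ it is Gaussian with mean $\theta$ and standard deviations $\sigma_x,\sigma_r,\sigma_t$. For $\nu\in\{x,r,t\}$ and a finite nonzero measure $\mu$ on $\Theta$, set

$$\gamma_\nu(\theta)\triangleq e^{-\|\nu(\theta)-\nu(\theta^*)\|^2/4\sigma_\nu^2},\qquad S_\nu(\mu)\triangleq\mu(\gamma_\nu),\qquad q_\mu\triangleq\int q_\theta\,\mu(d\theta),$$

$$b(\mu)\triangleq C-\gamma-\sum_\nu\log S_\nu(\mu),\qquad H(\mu)\triangleq\int q_{\theta^*}\log\frac{q_{\theta^*}}{q_\mu}.$$

Here $\gamma$ is the privacy threshold and $C=-\log\big(\sigma_x^{1-n}(e/2)^{(n+2)/2}\big)$. Then $b(\omega)$ is the barrier of [1] and $H(\omega)$ is the KL leakage. Larger values mean more privacy. Every result below holds for both choices

$$(h,p)=(b,3)\qquad\text{and}\qquad(h,p)=(H-\gamma,1).$$

**Remark 1.** The leakage needs its own treatment, because the inequality $H\ge b+\gamma$ in [1, Theorem 1] can fail when the intent components are correlated across particles. Take $n=2$ and $\sigma_x=1$. Put weight $0.01$ on $\theta^*$ and the rest on an intent whose three kernels $\gamma_\nu$ are at most $0.01$. Then $H\le\log100<5$, whereas $b+\gamma\ge C+3\log50>11$. That inequality is not used here.

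### 2.2 Probabilistic safety and PCBF

The one-step PCBF inequality of [6] requires the successor $z'$ of a state $z$ to satisfy

$$\mathbb P[h(z')\ge\alpha h(z)]\ge1-\delta_f.\tag{3}$$

In [1, Theorem 2] it is obtained for $h=b$ at states with $b(z)\ge\beta>\Delta_b+\Delta_r$. The parameters are $\alpha=1-(\Delta_b+\Delta_r)/\beta$ and $\delta_f=1-(1-\delta_1)(1-\delta_2)$.

Three standard facts will be used. Let $Q(a)$ be the probability that a standard normal variable exceeds $a$. For a standard Gaussian vector $Z$, a Borel set $A$ and a fixed vector $w$, the Neyman–Pearson lemma gives

$$\mathbb P[Z\in A]\le Q(a)\ \Longrightarrow\ \mathbb P[Z+w\in A]\le Q(a-\|w\|).\tag{4}$$

The lower bound on the Mills ratio gives

$$Q(a)\ge\frac{e^{-a^2/2}}{\sqrt{2\pi}\,(1+a)},\qquad a\ge0.\tag{5}$$

Finally, by Ville's inequality, a nonnegative supermartingale started at $\delta$ reaches $1$ with probability at most $\delta$.

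## 3 Problem Formulation

The agent obeys $\dot x\in u+\bar d\mathbb B$, with $u\in\mathbb R^n$ held constant over intervals of length $\Delta t$. Choosing $u_k$ is equivalent to choosing the *aim point* $v_k\triangleq x_k+\Delta t\,u_k$. The next observation is

$$y_{k+1}=v_k+d_k+\xi_{k+1},$$

where $d_k$ is the accumulated disturbance and $\xi_{k+1}\sim\mathcal N(0,\boldsymbol\Delta)$.

As in [1, Remark 3], the envelope $\|x-x_{\rm ref}\|\le\varrho$ is imposed at the sampling times. Assuming $\varrho\ge\bar d\Delta t$, it holds for every disturbance exactly when

$$v_k\in E_k\triangleq x_{\rm ref}(t_{k+1})+\big(\varrho(t_{k+1})-\bar d\Delta t\big)\mathbb B.$$

Any nonempty closed convex aim set $E_k$ is allowed below. The choice $E_k=\mathbb R^n$ is the setting of [1, Theorem 2].

From now on, physical positions are multiplied by $\boldsymbol\Delta^{-1/2}$. The noise then has the standard Gaussian density $\varphi$, the covariances satisfy $\mathbf C_j\succeq\mathbf I$, and

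$$\|d_k\|\le d_*\triangleq\bar d\Delta t\,\|\boldsymbol\Delta^{-1/2}\|.$$

Fix a unit vector $\mathbf e$ for which $\pm d_*\mathbf e$ are admissible disturbances.

The information state is $z=(\theta_j,\omega_j,c_j,\mathbf C_j)_{j=1}^N$, and $h(z)$ means $h(\omega)$.

**Assumption 1.** The agent knows $x_k$ and $z_k$ when selecting $v_k$. The disturbance $d_k$ may depend on the history and on $v_k$. Each observation noise and each fresh intent is independent of everything preceding it.

Knowledge of the likelihood centers is also used in [1], where the filter is the agent's internal proxy for the observer. For the Kalman-corrected likelihood, it means that the propagation noise is drawn before the input is selected. The guarantees below allow any nonanticipating rule for updating $(c_j,\mathbf C_j)$.

## 4 Probabilistic Information Safety Bounds

### 4.1 Information-state dynamics

Both barriers can be controlled through a single linear function of the weights.

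**Lemma 1.** For every finite nonzero measure $\mu$ on $\Theta$ there is a bounded function $g_\mu>0$ with $\mu(g_\mu)=1$ such that, for every finite nonzero $\mu'$,

$$h(\mu')\ge h(\mu)-p\log\mu'(g_\mu).$$

*Proof.* For $b$, take $g_\mu=\frac13\sum_\nu\gamma_\nu/S_\nu(\mu)$. Concavity of the logarithm gives
$$b(\mu)-b(\mu')=\sum_\nu\log\frac{S_\nu(\mu')}{S_\nu(\mu)}\le3\log\mu'(g_\mu).$$

For $H$, take $g_\mu(\theta)=\int q_{\theta^*}q_\theta/q_\mu$. It is bounded because, in the Gaussian coordinates, the ratios $q_\theta/q_{\theta'}$ grow at most exponentially, uniformly over $\theta,\theta'\in\Theta$. Jensen's inequality gives
$$H(\mu)-H(\mu')=\int q_{\theta^*}\log\frac{q_{\mu'}}{q_\mu}\le\log\mu'(g_\mu).$$
In both cases $\mu(g_\mu)=1$ by construction. ∎

Next, define a measure of mass at most one on physical space:

$$\chi_z\triangleq\sum_j\tilde\omega_j\,\mathcal N(c_j,\mathbf C_j-\mathbf I),\qquad\tilde\omega_j\triangleq\omega_j\sqrt{\frac{\det\mathbf C_j}{\max_i\det\mathbf C_i}}\le\omega_j.$$

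Degenerate Gaussians are permitted. For an aim set $E$ and $s\ge0$, put $E^s\triangleq E+s\mathbb B$ and define the *coverage*

$$\kappa=\kappa(z,E,s)\triangleq\chi_z(E^s).$$

In the matched case, $\kappa$ is the total weight of the particles centered within distance $s$ of $E$. In particular, the setting of [1, Theorem 2] has $s=0$ and $\kappa=1$.

### 4.2 Bayesian Update Barrier

For $a\ge0$, let
$$L(a)\triangleq\min\Big\{\log\frac1{Q(a)},\ \frac{a^2}2+7\Big\}.$$

**Lemma 2.** Let $n\le3$. Let $\chi$ be a probability measure carried by a Borel set $S\subseteq\mathbb R^n$, and let $\chi'$ be a measure of mass at most one. Put $f=\chi*\varphi$ and $f'=\chi'*\varphi$, and let $\xi$ be standard Gaussian.

(i) The points $c\in S$ with $\mathbb E[(f'/f)(c+\xi)]\le1$ form a set of positive $\chi$-measure.

(ii) For every $a\ge0$, some $c\in S$ satisfies $\mathbb P[(f'/f)(c+\xi)>e^{L(a)}]\le Q(a)$.

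*Proof.* If $c\sim\chi$, then $c+\xi$ has density $f$. Thus
$$\int\mathbb E[(f'/f)(c+\xi)]\,\chi(dc)=\int f'\le1,$$
which proves (i). When $L(a)=\log(1/Q(a))$, part (ii) follows from Markov's inequality.

Otherwise, (5) gives $1+a>e^7/\sqrt{2\pi}>400$. Put
$$V=e^{a^2/2+7},\qquad A=\{f'>Vf\},\qquad R_0=(1+a)/2.$$
Tile $\mathbb R^n$ by unit lattice cubes $J$ and set $M_J=V^{-1}\sup_Jf'$. Then $f<M_J$ on $A\cap J$.

In one dimension, the suprema of a translated standard Gaussian density over the lattice intervals sum to at most its integral plus its total variation. This is $1+2/\sqrt{2\pi}<2$. Taking products and integrating against $\chi'$ yields

$$\sum_JM_J\le8/V.\tag{6}$$

Call $c$ *near* $J$ if its sup-norm distance to $J$ is less than $R_0$. In that case $\|y-c\|\le\sqrt3(R_0+1)\le a$ for all $y\in J$. If $J$ meets $A$, evaluating $f$ at a point of $A\cap J$ shows that
$$\chi(\{c\text{ near }J\})\,(2\pi)^{-3/2}e^{-a^2/2}\le M_J.$$
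Let $A^+$ be the set of points near some cube that meets $A$. By (6),
$$\chi(A^+)\le8(2\pi)^{3/2}e^{-7}<\tfrac12.$$

Now fix a cube $J$ meeting $A$. For each of the at most six signed coordinate vectors $w$, let $S_w$ be the set of $c$ with $\langle w,y-c\rangle\ge R_0$ for all $y\in J$. These sets cover the complement of $A^+$. The function $f_w(y)=\int_{S_w}\varphi(y-c)\,\chi(dc)$ satisfies $f_w\le f$, and
$$\partial_wf_w\le-R_0f_w\quad\text{on }J.$$
On each segment of $J$ in direction $w$, the set $\{f_w\le M_J\}$ is therefore a terminal subsegment, over which $f_w$ integrates to at most $M_J/R_0$. Since $J$ has unit cross-section, $\int_{A\cap J}f_w\le M_J/R_0$.

Summing over $w$ and $J$ and using (6) gives
$$\int_{S\setminus A^+}\mathbb P[c+\xi\in A]\,\chi(dc)\le\frac{48}{VR_0}.$$
Since $\chi(S\setminus A^+)>\frac12$, some $c\in S$ satisfies
$$\mathbb P[c+\xi\in A]\le\frac{96}{VR_0}=192e^{-7}\,\frac{e^{-a^2/2}}{1+a}\le Q(a).$$
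The last step uses (5) and $192e^{-7}<0.18<1/\sqrt{2\pi}$. ∎

**Lemma 3.** Fix $z,E,s$ with $\kappa>0$, and a bounded function $g>0$. Write $W=\omega(g)$, and let $W^\sharp(y)$ be the value of $\omega^\sharp(g)$ after observing $y$.

(i) The points $c\in E^s$ with $\mathbb E[W^\sharp(c+\xi)]\le W/\kappa$ form a set of positive $\chi_z$-measure.

(ii) Let $\delta_1\in(0,\frac12]$ and $a=Q^{-1}(\delta_1)+d_*+s$. There is $v\in E$ such that, whenever $\|d\|\le d_*$,
$$\mathbb P\big[W^\sharp(v+d+\xi)>e^{L(a)}W/\kappa\big]\le\delta_1.$$

*Proof.* Let $\chi$ be the restriction of $\chi_z$ to $E^s$, divided by $\kappa$. Let
$$\chi'=W^{-1}\sum_j\tilde\omega_j\,g(\theta_j)\,\mathcal N(c_j,\mathbf C_j-\mathbf I),$$
which has mass at most one. The density of $\tilde\omega_j\mathcal N(c_j,\mathbf C_j)$ equals the right side of (2) up to a factor independent of $j$. Therefore, in the notation of Lemma 2,
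$$W^\sharp=\frac{Wf'}{\chi_z*\varphi}\le\frac W\kappa\cdot\frac{f'}f.$$
Part (i) follows from Lemma 2(i).

For (ii), take $c\in E^s$ from Lemma 2(ii) and let $v$ be its projection onto $E$. Then $\|v+d-c\|\le d_*+s$. By (4), the probability is at most $Q(a-d_*-s)=\delta_1$. ∎

**Remark 2.** Taking $g=g_\omega$ gives the conclusion of [1, Lemma 1] with $\Delta_b=3L(Q^{-1}(\delta_1)+d_*)$. This value is independent of the number, weights and positions of the particles. In the matched case, $c$ is found by searching the at most $N$ particle centers in $E^s$.

### 4.3 Resampling Update Barrier

An estimate of the same kind as part (i) below is quoted in [1, Section 2.1]. A direct proof of the form needed here is included.

**Lemma 4.** Let $\Gamma$ be as in (1). At every update the following hold.

(i) $1/\omega_{\rm eff}\le\Gamma$.

(ii) If resampling occurs, every particle receiving a copy has $\omega_j^\sharp\ge1/(2N)$.

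(iii) $N'\le N_0$. For bounded $g\ge0$, let $Y$ be $1/N$ times the sum of $g$ over the fresh intents. Then the final measure $\omega'$ satisfies
$$\omega'(g)\le\frac{\omega^\sharp(g)}{\omega_{\rm eff}}+Y.$$
Given the history up to the drawing of those intents, $Y$ has mean $N'\pi(g)/N$.

*Proof.* The claims are immediate without resampling. Otherwise write $w=\omega_{\rm eff}$. Each discarded weight is at most $w/m$, so
$$\frac1{2m}\le\frac1{m+1}<\sum_j(\omega_j^\sharp)^2\le w^2+\frac{w(1-w)}m\le w^2+\frac1{4m}.$$
Hence $w^2\ge1/(4m)\ge1/(4N_0)$. Also $w\ge m/N$, so $w^3\ge1/(4N)$. This proves (i).

A particle receiving a copy has $N\omega_j^\sharp\ge w$. It is at least as heavy as each discarded particle, so $N\omega_j^\sharp\ge1-w$ as well. Adding the two inequalities proves (ii).

Rounding down $m$ numbers loses less than $m$ in total, so $N'\le N_0$. The copies of particle $j$ have total weight at most $\omega_j^\sharp/w$. Together with Assumption 1, this proves (iii). ∎

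### 4.4 Composite PCBF Bound

**Theorem 1 (Composite bound within the envelope).** Suppose Assumption 1 holds. Let $\delta_1\in(0,\frac12]$, $\delta_2\in(0,1)$ and $\delta_f=1-(1-\delta_1)(1-\delta_2)$. Fix a state $z$, an aim set $E$, and $s\ge0$ with coverage $\kappa>0$. Define

$$\Lambda\triangleq L\big(Q^{-1}(\delta_1)+d_*+s\big)+\log\frac\Gamma\kappa,\qquad\iota\triangleq\frac{N_0e^{-\Lambda}}{N\delta_2},\qquad\Delta_\pi\triangleq h(\omega)-h(\omega+\iota\pi).$$

Then there is an aim point $v\in E$ such that, for every admissible disturbance,

$$\mathbb P\big[h(z')\ge h(z)-p\Lambda-\Delta_\pi\big]\ge1-\delta_f.$$

In particular, if $h(z)\ge\beta>p\Lambda+\Delta_\pi$, then (3) holds with $\alpha=1-(p\Lambda+\Delta_\pi)/\beta$.

*Proof.* Put $\mu=\omega+\iota\pi$ and $g=g_\mu$, and take $v$ from Lemma 3(ii). By that lemma and Lemma 4(i), with probability at least $1-\delta_1$,
$$\omega^\sharp(g)/\omega_{\rm eff}\le e^\Lambda\omega(g).$$
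Given the outcome of the Bayesian step, Lemma 4(iii) and Markov's inequality show that, with probability at least $1-\delta_2$,
$$Y\le\frac{N_0\pi(g)}{N\delta_2}=e^\Lambda\iota\,\pi(g).$$
When both events occur, $\omega'(g)\le e^\Lambda\mu(g)=e^\Lambda$. Lemma 1 then gives $h(z')\ge h(\mu)-p\Lambda$, which is the first claim.

The second follows as in [1], because $h(z)-\Delta\ge(1-\Delta/\beta)h(z)$ whenever $h(z)\ge\beta$ and $\Delta\ge0$. ∎

**Remark 3.** For $h=b$,
$$\Delta_\pi=\sum_\nu\log\Big(1+\iota\,\frac{S_\nu(\pi)}{S_\nu(\omega)}\Big).$$
This term can be computed online. It matters only when some $S_\nu(\omega)$ is comparable to or below $\iota S_\nu(\pi)$, so that fresh samples from the prior can improve the observer's estimate.

### 4.5 Finite-Horizon Bound

Iterating a one-step bound charges the noise quantile and the worst resampling loss at every update. A supermartingale avoids both repetitions. For $x,r\ge0$ define

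$$G(x,r)\triangleq Q\big(Q^{-1}(\min\{x,1\})-r\big),$$

with $Q^{-1}(0)=\infty$ and $Q^{-1}(1)=-\infty$. The next lemma is the Gaussian composition rule of [9], in the form needed here.

**Lemma 5.** The function $G$ is nondecreasing in both arguments and concave in $x$. If $X:\mathbb R^n\to[0,\infty)$ is bounded and measurable and $\|w\|\le\epsilon$, then
$$\mathbb E\,G\big(X(\xi+w),r\big)\le G\big(\mathbb EX(\xi),\sqrt{r^2+\epsilon^2}\big).$$

*Proof.* Monotonicity is clear. On $(0,1)$, the derivative $\partial_xG=\exp(rQ^{-1}(x)-r^2/2)$ is nonincreasing. Since $G$ is continuous and equals $1$ for $x\ge1$, it is concave in $x$.

Let $Z$ be an independent standard normal variable, and put
$$A=\{(y,t):t>Q^{-1}(\min\{X(y),1\})\}.$$
Then $\mathbb P[(\xi,Z)\in A]\le\min\{\mathbb EX(\xi),1\}$. The left side of the claim equals $\mathbb P[(\xi+w,Z+r)\in A]$, so (4) applies. ∎

**The policy.** Fix a horizon $T$, a budget $B\ge0$, and an initial state $z_0$. In this subsection $\omega_k$ denotes the particle measure at time $k$. Put

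$$\mu\triangleq\omega_0+\frac{2TN_0}N\,\pi,\qquad g\triangleq g_\mu.$$

At each time $k$ the agent selects one of two modes.

- *Obfuscate.* Choose $s_k\ge0$ with $\kappa_k\triangleq\kappa(z_k,E_k,s_k)>0$. Take a point $c$ as in Lemma 3(i), for example by sampling $\chi_{z_k}$ conditioned on the set described there. Aim at the projection of $c$ onto $E_k$, and put $\epsilon_k=d_*+s_k$.
- *Track.* Aim anywhere in $E_k$, and put $\kappa_k=\epsilon_k=0$.

These choices may be made online, subject to $\sum_{k<T}\epsilon_k^2\le B^2$. Let $\tau\ge1$ be the index of the first update that resamples, with $\tau=\infty$ if there is none. Interpret $\log(1/0)$ as $\infty$.

**Theorem 2 (Privacy over a horizon).** Suppose Assumption 1 holds. Let $\delta\in(0,1)$ and $a=Q^{-1}(\delta)+B$. Under any policy of the above form and any admissible disturbance, with probability at least $1-\delta$, all $k\le T$ satisfy

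$$h(z_k)\ge h(\mu)-p\log\frac1{Q(a)}-p\min\left\{\sum_{l<k}\log\frac1{\kappa_l\,\omega_{{\rm eff},l+1}},\ \ \log(2N)+\sum_{l<\min\{k,\tau\}}\log\frac1{\kappa_l}\right\}.\tag{7}$$

*Proof.* Write $W_k=\omega_k(g)$, $W_k^\sharp=\omega_k^\sharp(g)$, and
$$D_k=\prod_{l<k}\kappa_l\,\omega_{{\rm eff},l+1}\in[0,1].$$
Let $NI_k$ be the number of fresh intents drawn through update $k$, and let $NF_k$ be the sum of $g$ over them. Lemma 4(iii) gives $I_k\le I\triangleq TN_0/N$. Define

$$\begin{aligned}X_k&=D_kW_k+F_k+2(I-I_k)\pi(g),\\X_{k+1}^\sharp&=D_k\kappa_kW_{k+1}^\sharp+F_k+2(I-I_k)\pi(g).\end{aligned}$$

Every summand is nonnegative, and $X_0=\mu(g)=1$. With $B_k=(B^2-\sum_{l<k}\epsilon_l^2)^{1/2}$, set
$$U_k=G(Q(a)X_k,B_k),\qquad U_k^\sharp=G(Q(a)X_k^\sharp,B_k).$$
The sequence $U_0,U_1^\sharp,U_1,\dots,U_T^\sharp,U_T$ is a supermartingale, as the next two paragraphs show.

*Bayesian step.* Condition on the history, the agent's choices at time $k$, and $d_k$. In tracking mode, $X_{k+1}^\sharp\le X_k$ and $B_{k+1}=B_k$, so $U_{k+1}^\sharp\le U_k$. In obfuscating mode, regard $X_{k+1}^\sharp$ as a function of the observation. By the choice of $c$, its mean at the observation $c+\xi$ is at most $X_k$. The actual observation is $c+\xi+w$ with $\|w\|\le\epsilon_k$. Since $B_{k+1}^2+\epsilon_k^2=B_k^2$, Lemma 5 bounds the conditional mean of $U_{k+1}^\sharp$ by $U_k$.

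*Resampling step.* Condition also on $y_{k+1}$, which determines $\omega_{{\rm eff},k+1}$ and $I_{k+1}$. Put $Y=F_{k+1}-F_k$. Lemma 4(iii) and $D_{k+1}\le1$ give
$$X_{k+1}\le X_{k+1}^\sharp+2Y-2(I_{k+1}-I_k)\pi(g).$$
The right side has conditional mean $X_{k+1}^\sharp$. By concavity and monotonicity of $G$, the conditional mean of $U_{k+1}$ is at most $U_{k+1}^\sharp$.

Now $U_0=Q(a-B)=\delta$. By Ville's inequality, with probability at least $1-\delta$ no term of the sequence reaches $1$. On that event, every $X_k$ and $X_k^\sharp$ is less than $V\triangleq1/Q(a)$. In particular $W_k\le V/D_k$, and Lemma 1 gives (7) with the first entry of the minimum.

For $k<\tau$, the first entry is the smaller one. For $k\ge\tau$, put $P=\prod_{l<\tau}\kappa_l\le1$, and assume $P>0$, since otherwise the second entry is infinite. Then $W_\tau^\sharp\le V/P$. By Lemma 4(ii), each particle copied at time $\tau$ has $g(\theta_j)\le2NV/P$. Each fresh intent drawn by time $k$ has $g\le NF_k\le NV$. Every intent present at time $k$ is of one of these two kinds. Hence $W_k\le2NV/P$, and Lemma 1 gives the second entry. ∎

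**Remark 4.** In the setting of [1, Theorem 2], obfuscating throughout gives $\kappa_l=1$ and $B=d_*\sqrt T$. Lemma 1 bounds $h(z_0)-h(\mu)$, so the total loss is at most

$$p\left[\log\frac1{Q\big(Q^{-1}(\delta)+d_*\sqrt T\big)}+\log(2N)+\log\Big(1+\frac{2TN_0}N\,\pi(g_{\omega_0})\Big)\right].$$

For fixed $z_0$ and $\delta$ this is $\frac p2d_*^2T+O(\sqrt T)$, and it is $O(\log T)$ without disturbances. Iterating [1, Theorem 2] costs $T(\Delta_b+\Delta_r)$, with failure probability bounded by $1-(1-\delta_f)^T$.

The second entry in (7) stays finite even if the agent only tracks after time $\tau$. It is most useful when the particles near $\theta^*$ start with weights far below $1/N$.

## 5 Discussion: Joint Feasibility

Theorem 1 gives joint feasibility of tracking and privacy whenever $h(z)\ge p\Lambda+\Delta_\pi$ for some $s$. This section shows that a margin of that size is necessary in the worst case.

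Since $h$ has bounded range over particle states for fixed $\sigma_x,\sigma_r,\sigma_t$, large losses require these parameters to be small. The phrase *at fine resolution* will mean for all sufficiently small $\sigma_x,\sigma_r,\sigma_t$. Let $\theta^\circ\in\Theta$ differ from $\theta^*$ in all three components, and let $h_*$ be the value of $h$ at the unit mass on $\theta^*$.

**Lemma 6.** If $\mu$ has mass $w>0$ at $\theta^*$, then $h(\mu)\le h_*-p\log w$. Suppose also that the remainder $\mu'$ of $\mu$ is a fixed nonnegative combination of $\pi$ and the unit mass at $\theta^\circ$. Then $h(\mu)-h_*\to-p\log w$ as $\sigma_x,\sigma_r,\sigma_t\to0$.

*Proof.* The inequality follows from $S_\nu(\mu)\ge w$ and $q_\mu\ge wq_{\theta^*}$. For $b$, the limit follows because $\mu'(\gamma_\nu)\to0$ by dominated convergence.

For $H$, the bound $\log(1+x)\le\sqrt x$ gives
$$0\le-\log w-H(\mu)\le w^{-1/2}\int\sqrt{q_{\theta^*}q_{\mu'}}.$$
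Split the integral over a closed ball $O$ about $\theta^*$, in the Gaussian coordinates, and its complement. By Cauchy–Schwarz, its upper limit is at most $\sqrt{\mu'(O)}$. This tends to zero as $O$ shrinks. ∎

**Theorem 3 (One-step infeasibility).** Consider the matched likelihood, with $N\ge24$ and $\delta\in(0,\frac12]$. Assume one of the following:

- $E=\mathbb R^n$, $s=0$ and $\kappa=1$;
- $E$ is a compact aim set, $s\ge0$ and $\kappa\in(0,1]$.

Put $a=Q^{-1}(\delta)+d_*+s$. There is a state $z$, with coverage in $[\kappa/2,\kappa]$, such that at fine resolution every $v\in E$ admits a disturbance for which

$$\mathbb P\Big[h(z')<h(z)-p\Big(\frac{a^2}2+\log\frac\Gamma\kappa-5\Big)\Big]>\delta.$$

At this state, for fixed $\delta_1,\delta_2$, the term $\Delta_\pi$ of Theorem 1 tends to zero as $\sigma_x,\sigma_r,\sigma_t\to0$.

*Proof.* If $E$ is compact, choose the origin so that $s\mathbf e\in E$ and $\langle\mathbf e,v\rangle\ge s$ on $E$. Put $w_0=12\kappa e^{-a^2/2}/N\le\kappa/2$. The state has three groups of particles.

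- Two *true* particles have intent $\theta^*$, centers $\pm a\mathbf e$, and weight $w_0/2$ each.
- One *remote* particle has intent $\theta^\circ$ and weight $1-\kappa$. If $E$ is compact, its center is far outside $E^s$.
- The other $N-3$ *central* particles have intent $\theta^\circ$, center $0$, and total weight $\kappa-w_0$. One of them, the *heavy* particle, carries the fraction $\min\{\frac12,4/\Gamma\}$ of that weight. The rest share the remainder equally.

The coverage lies between $\kappa-w_0$ and $\kappa$, as required.

*Bayesian step.* Given $v$, choose $d=\pm d_*\mathbf e$ so that $|\langle\mathbf e,v+d\rangle|\ge s+d_*$. Fix $\eta>0$ with $a\eta\le\log2$. The event $|\langle\mathbf e,y\rangle|\ge a-\eta$ has probability at least $Q(Q^{-1}(\delta)-\eta)>\delta$.

Intersect it with the event that the remote particle has updated weight at most $1/N$. That event is certain if $\kappa=1$. Otherwise $E$ is compact, and its probability tends to one, uniformly over $v\in E$, as the remote center recedes. The intersection may thus be assumed to have probability greater than $\delta$. The rest of the proof takes place on it.

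Let $w$ be the larger updated weight of a true particle, and let $w_c$ be the total updated central weight. Then
$$\frac w{w_c}\ge\frac{w_0}{2\kappa}\,e^{a(a-\eta)-a^2/2}\ge\frac3N,\qquad w_c\ge1-2w-\frac1N.$$
If $w<2/N$, then $w_c>1-5/N>2/3$, which forces $w>2/N$. Hence $w\ge2/N$. The heavy particle has updated weight at most $\min\{\frac12,4/\Gamma\}$, and every other particle with intent $\theta^\circ$ has updated weight below $2/N$.

*Resampling step.* If resampling occurs, a true particle of weight $w$ is retained. For $m\ge2$, this holds because the heavy particle is the only one with intent $\theta^\circ$ that can weigh as much as $w$. For $m=1$, the largest weight exceeds $\frac12$ and must belong to a true particle.

Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the final mass $w'$ at $\theta^*$ satisfies $w'\ge w/(2\omega_{\rm eff})$, with or without resampling. It follows that

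$$w'\ge\frac\Gamma{10N}.\tag{8}$$

Indeed, if $\Gamma\le8$ or $w\ge\frac15$, then (8) follows from $w'\ge w/2$ and $\Gamma\le N$. Otherwise $w_c>\frac12$, so the heavy particle has weight above $2/\Gamma$. Then $m<\Gamma^2/4\le N_0$, and resampling occurs. Using $\Gamma^3\le4N$,
$$\omega_{\rm eff}\le2w+\frac4\Gamma+\frac{2m}N\le2w+\frac6\Gamma.$$
Therefore
$$w'\ge\frac1{4+12/(\Gamma w)}\ge\frac1{4+6N/\Gamma}\ge\frac\Gamma{10N}.$$

By (8), $w'/w_0\ge\Gamma e^{a^2/2}/(120\kappa)$. Lemma 6 gives $h(z')\le h_*-p\log w'$ and $h(z)=h_*-p\log w_0+o(1)$. The claim follows because $\log120<5$. The same lemma gives $\Delta_\pi\to0$. ∎

At this state, Theorem 1 with $\delta_1=\delta$ has $\Lambda<a^2/2+\log(\Gamma/\kappa)+8$. The probability $\delta_2$ may be taken arbitrarily small before the resolution is refined. Thus the upper and lower bounds differ by less than $13p$, uniformly in $\delta,d_*,s,\kappa,N$ and $N_0$. This is a worst-case statement over information states, the class over which [1, Theorem 2] quantifies. Particular states may allow smaller losses.

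The next result concerns a whole horizon. It uses the filter of [1] with zero propagation noise and zero initial covariance. The Kalman gain then vanishes, the likelihood is matched, and an estimate located at its particle's goal center stays there.

**Theorem 4 (Infeasibility over a horizon).** Consider this filter with $N_0\le N-2$, a constant envelope radius, and $R$ sufficiently large. Let $\delta\in(0,\frac12)$, $s\ge0$, $T\ge1$ and $\varepsilon>0$. Put
$$a=Q^{-1}(\delta)+(d_*+s)\sqrt T,$$
and let $0<\ell<a^2/2$. There exist a true intent, an initial state, and a reference that is stationary over the horizon, with the following property at fine resolution. Under the disturbance $d_*\mathbf e$, every envelope-respecting policy has probability greater than $\delta$ that no resampling occurs and

$$\sum_{l<T}\log\frac1{\kappa(z_l,E_l,s)}\le\varepsilon,\qquad\min_{k\le T}h(z_k)<h(z_0)-p\ell.$$

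If $d_*=s=0$, the same holds for every $0<\ell<\log(1/\delta)$, provided $T$ is sufficiently large.

*Proof.* Put $\zeta=a/\sqrt T$. Place the goal center of $\theta^\circ$ at $0$ and that of $\theta^*$ at $\zeta\mathbf e$. Place the reference so that the constant aim set $E$ contains $s\mathbf e$ and satisfies $\langle\mathbf e,v\rangle\ge s$ on $E$. Give one particle intent $\theta^*$ and weight $w_0$. Give the other $N-1$ particles intent $\theta^\circ$ and equal weights. Start each estimate at its own goal center.

Until resampling occurs, each observation raises the log-odds of the true particle by $\zeta\langle\mathbf e,y\rangle-\zeta^2/2$. While its weight is at most $1/N$, the squared weights sum to at most $1/(N-1)$, so resampling is not triggered.

Since $E$ is bounded, the true weight stays below $\sqrt{w_0}$ through time $T$ with probability tending to one as $w_0\to0$, uniformly over policies. For small $w_0$, this event excludes resampling and makes every coverage at least $1-\sqrt{w_0}$. On it, the log-odds have risen by time $k$ by at least
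$$\Xi_k\triangleq\sum_{l=1}^k\Big(\zeta\big(s+d_*+\langle\mathbf e,\xi_l\rangle\big)-\frac{\zeta^2}2\Big),$$
and the log-weight has risen by at least $\Xi_k+\log(1-\sqrt{w_0})$.

Now $\Xi_T=a^2/2+a\big(Z-Q^{-1}(\delta)\big)$ with $Z$ standard normal. For $\ell'\in(\ell,a^2/2)$, it follows that $\mathbb P[\Xi_T>\ell']>\delta$. Taking $w_0$ small and then applying Lemma 6 proves the first claim.

If $d_*=s=0$, leave $\zeta$ free. Then $\Xi_k$ has the law of Brownian motion with drift $-\frac12$ sampled at the times $k\zeta^2$. For $\ell'\in(\ell,\log(1/\delta))$, that process exceeds $\ell'$ with probability $e^{-\ell'}>\delta$. By path continuity, $\mathbb P[\max_{k\le T}\Xi_k>\ell']>\delta$ once $\zeta$ is small and $T$ is large. The argument concludes as before. ∎

In this example, the reinitialization term $h(z_0)-h(\mu)$ of Theorem 2 vanishes in the limit by Lemma 6. On the stated event, the minimum in (7) is at most $\varepsilon$ for the policy that always obfuscates with $s_k=s$. By (5), the remaining term $p\log(1/Q(a))$ is therefore optimal to within $p\log(\sqrt{2\pi}(1+a))$. For $B=0$ it is exactly optimal among bounds valid for all horizons.

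In particular, keeping the aim points at distance $s$ from the decoy hypotheses can cost $\frac p2(d_*+s)^2$ per update, whichever controller is used.

## 6 Numerical Illustration

The bounds are evaluated here at the parameters of the experiment in [1]. No simulation is involved.

**Setup and parameter selection.** Take $N=2000$, $N_0=500$, $\bar d=0.5$, $\Delta t=0.1$, and observation noise of standard deviation $0.1$. Then $d_*=0.5$ and $\Gamma=20$. Use the matched likelihood, no envelope, and $\delta_1=\delta_2=0.01$.

**Results.** The constant $\Delta_b$ of [1] is a convex combination of two suprema, $A_1$ and $B_1$. Both exceed $4\times10^5$ even when the estimates are confined to the disc of radius $55$ m. For $A_1$, put almost all weight at the center and two particles at antipodal boundary points, which gives about $3\cdot55^2/0.02$. For $B_1$, let the cloud span the radius opposite the reference point, which gives at least $3\cdot100\cdot55\cdot27.5$.

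| Bound for the barrier $b$ | Updates covered | Loss, excluding reinitialization |
|---|---|---|
| [1, Theorem 2] | 1 | more than $4\times10^5$ |
| Theorem 1 | 1 | less than $27.2$ |
| Theorem 2, $\delta=0.01$ | 750 | less than $422$ |

If $S_\nu(\omega)\ge S_\nu(\pi)/10$ initially for each $\nu$, reinitialization adds less than $0.1$ in the second row and less than $25$ in the third. These worst-case values still exceed the margin $\beta=15$ used in that experiment, so they do not certify that particular run.

## 7 Conclusion

Steering toward a selected hypothesis of the observer removes the cloud diameter from the composite PCBF bound and brings the tracking envelope into the guarantee. For the matched likelihood, $N\ge24$ and fine resolution, the worst-case one-step loss is now known up to an absolute additive constant. The same method controls the exact KL leakage and gives a guarantee over a whole horizon.

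Several questions remain. The reinitialization term is not shown to be optimal at fixed resolution, and the cap $\log(2N)$ for repeated resampling is not shown to be attained. The horizon converse uses a constructed initial state and zero Kalman gain. A converse for typical prior samples with positive gain is open, as are guarantees under bounded inputs or uncertain knowledge of the filter state.
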